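# The Price of Width and the Price of Ranking in Large-Scale Virtual Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explore-first greedy screening selects $m$ of $k$ noisy alternatives by repeatedly evaluating the $M\ge m$ current leaders. We ask what the width $M$ costs, and what it costs to also rank the selection. For normal observations with unit variance and a gap $\delta$ below the top $m$, we first find the exact limiting success probability for every fixed $m$ and $M$ under the slippage configuration. We then let $m$ grow, with $b=2\delta^{-2}\log m$ and $M-m=m^{\gamma}$. In a large pool, the critical budget is $\kappa(\gamma)bk$, where $\kappa(\gamma)$ equals $(1+\sqrt{1-\gamma})^2$ for $\gamma\le1$, equals $1$ for $1\le\gamma\le4$, and equals $\gamma/4$ for $\gamma\ge4$. Hence $M=m$ needs four times the optimal budget, while $M=2m$ is optimal among all algorithms. Lastly, we show that the minimax budget for screening and ranking is $b(k+3m)$ to first order, against $bk$ for screening alone. Ranking is therefore free exactly when $m=o(k)$.

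> *"Nothing in excess."* – Delphic maxim

## 1. Introduction

A firm that asks a language model to score thousands of product designs pays for every score, and every score is noisy. It wants a shortlist, preferably in order, at the lowest cost. Li, Fan, and Hong (2024) propose a simple method: evaluate every alternative a few times, and then keep evaluating the $m$ current leaders. For fixed $m$, they prove that this explore-first greedy algorithm, EFG-$m$, needs a budget only linear in the pool size $k$. They also prove that it ranks the shortlist at no extra asymptotic cost.

Their experiments show that evaluating $M>m$ leaders per round, the EFG-$M$ algorithm, often works much better. Their analysis does not cover this variant, because inferior alternatives are evaluated until the very end. The width also affects the ranking, since the evaluations that a narrow algorithm spends on the winners are the ones that order them. This leads to our question: *When the shortlist is long, how wide should the greedy phase be, and is the ranking still free?*

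### 1.1. Our Contributions

First, we give a finite-sample guarantee for EFG-$M$ (Theorem 1) and its exact limiting success probability (Theorem 2). These establish its sample optimality and consistency. They also sharpen the known budget condition for EFG-$m$ by a factor of $m$ under slippage.

Second, we determine the critical budget as a function of the width (Theorem 3). It is optimal when the number of spare slots $M-m$ lies between about $m$ and $m^4$.

Third, we determine the price of ranking over all algorithms and all mean configurations (Theorem 4). Ranking $m$ winners costs as much as screening $3m$ more alternatives. Under the gap assumption, EFG-$M$ attains this bound.

### 1.2. Literature Review

The boundary-crossing analysis of greedy selection is due to Li, Fan, and Hong (2023), who obtain the exact limit for $m=M=1$. Their 2024 paper gives a lower bound for $M=m$ and notes that it is not tight. Describing a single-play index policy by running minima is a classical idea (Mandelbaum 1986, Weber 1992). We use a version with $M$ plays.

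The order $k\delta^{-2}\log m$ for top-$m$ selection is known (Kalyanakrishnan and Stone 2010, Kalyanakrishnan et al. 2012). Sharp constants are available for equal allocation (Jacobovic and Zuk 2017), for elimination algorithms with $m=1$ (Hassidim et al. 2020), and for coordinate-wise support recovery with a known null distribution (Malloy and Nowak 2014). Our benchmark $bk$ is the analogue of the last two results, and we prove it because the comparisons need it. Ordered selection goes back to Bechhofer (1954), and Katariya et al. (2018) study adaptive coarse ranking. We know of no earlier version of Theorem 2 for $M>1$, of the curve $\kappa$, or of the constant $k+3m$.

Section 2 states the problem. Sections 3 and 4 analyze EFG-$M$, Section 5 treats ranking, and Section 6 concludes. The theorems are proved in the e-companion.

## 2. Problem Statement

### 2.1. Screening and Ranking

Alternative $i$ yields independent $N(\mu_i,1)$ observations, and $\bar X_i(n)$ is the mean of its first $n$. For a common variance $\sigma^2$, replace $\delta$ by $\delta/\sigma$. We label the alternatives so that $\mu_1\ge\dots\ge\mu_k$; algorithms do not know this order. The first $m$ are *top* and the others are *inferior*.

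An algorithm takes at most $B$ observations and returns an ordered list of $m$ alternatives. The screening is *good* if every listed mean exceeds $\mu_m-\delta$. The ranking is *good* if, within the list, $i$ precedes $j$ whenever $\mu_i-\mu_j\ge\delta$. We write $\mathrm{PGS}_m$ for the probability of good screening and $\mathrm{PGSR}_m$ for the probability of both. These are the criteria of Li et al. (2024), up to the treatment of a difference of exactly $\delta$.

Our results on greedy algorithms use the usual indifference-zone condition.

**Assumption 1.** $\mu_m-\mu_{m+1}\ge\delta$. After a shift, $\mu_m\ge\delta$ and $\mu_{m+1}\le0$.

Good screening then means selecting exactly the top set. In the *slippage configuration*, all top means are $\delta$ and all inferior means are $0$.

Let $\bar Z(n)$ be the running average of standard normals, and let $\bar\Phi=1-\Phi$ be the normal tail. Ville's inequality for the martingale $\exp(nx\bar Z(n)-nx^2/2)$ gives
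$$\Pr\Big\{\sup_{n\ge n'}\bar Z(n)\ge x\Big\}\le e^{-n'x^2/2},\qquad x>0.\tag{1}$$
We write "w.h.p." for "with probability tending to one".

### 2.2. The EFG-$M$ Algorithm

Fix a width $m\le M<k$, and let $s=M-m$.

**Algorithm 1 (Li et al. 2024).**
1. Take $n_0\ge1$ observations of every alternative.
2. In each of $r$ rounds, take one observation of each of the $M$ alternatives with the largest sample means.
3. Return the $m$ alternatives with the largest sample means, in decreasing order.

The budget is $B=n_0k+Mr$. EFG-$m$ is the case $s=0$.

## 3. Performance Analysis

### 3.1. Boundary Crossing with a Moving Cutoff

After $t$ rounds, let $n_i(t)$ and $V_i(t)$ be the sample size and sample mean of $i$, and let $R_i(t)=\min_{u\le t}V_i(u)$. Let $A_t$ be the *active* set of $M$ leaders. Let the *cutoff* $w_t$ be the $(M+1)$th largest sample mean. Ties have probability zero, and the output lies in $A_r$.

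**Lemma 1.** *The cutoff is nonincreasing, and $i\in A_t$ if and only if $R_i(t)>w_t$.*

*Proof.* Only $M$ means change in a round, so at most $M$ can exceed $w_t$ afterwards. Hence $w_{t+1}\le w_t$. Any earlier value of $V_i$ that has since changed was held while $i$ was active at some time $u<t$, so it exceeds $w_u\ge w_t$. Thus $R_i(t)>w_t$ exactly when $V_i(t)>w_t$. ∎

Define
$$\tau(x)=\min\{t:w_t\le x\},\qquad N_i(x)=\inf\{n\ge n_0:\bar X_i(n)\le x\},\qquad W_i(x)=N_i(x)-n_0 .$$
Here the rounds are continued beyond $r$ if needed. Lemma 1 has two consequences.

**Observation 1.** If $t<\tau(x)$, every active alternative has $n_i(t)<N_i(x)$.

**Observation 2.** If $t\ge\tau(x)$, every alternative with $V_i(t)>x$ is active.

For a top alternative, let $Y_j=\min_{n\ge n_0}\bar X_j(n)$, and put $Y_*=\min_{j\le m}Y_j$. Almost surely $Y_j$ is attained and $Y_j<\mu_j$, because $\bar Z(n)$ tends to zero and takes negative values. In particular, $Y_j$ has no atoms.

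For $x>0$, the expectation of $W_i(x)$ for an alternative with mean zero is
$$h(x)=\sum_{n\ge n_0}\Pr\Big\{\min_{n_0\le l\le n}\bar Z(l)>x\Big\}.$$
Wald's identity and a geometric series give, respectively,
$$x^{-1}n_0\,\mathrm E\big(\bar Z(n_0)-x\big)^+\le h(x)\le(1+2/x^2)\,e^{-n_0x^2/2}.\tag{2}$$
The function $h$ is continuous and decreases strictly from $\infty$ to $0$.

### 3.2. A Finite-Sample Bound

With spare slots, an inferior alternative can cross a boundary and return later. Observation 2 controls these returns. An alternative that is high at the end has been sampled in every round since it was last low. We can therefore take a union bound over the $M$ slots, and not over the $k$ alternatives.

**Theorem 1.** *Let Assumption 1 hold and $s\ge1$. Take $0<y<v$ with $\delta/2\le v<\delta$, and an integer $1\le t_0\le r$. With $n_1=n_0+r-t_0$,*
$$\begin{aligned}1-\mathrm{PGSR}_m\le{}& m e^{-n_0(\delta-y)^2/2}+\frac{k\,h(y)}{s\,t_0}+M\Big(2n_0+\frac8{v^2}\Big)e^{-2n_0v(v-y)}\\&+2m e^{-n_1(\delta-v)^2/2}+k e^{-n_1v^2/2}.\end{aligned}\tag{3}$$

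Fix $m<M$ and $n_g>0$, and take $r=\lfloor n_gk/M\rfloor$ and $t_0=\lceil r/2\rceil$. The last two terms vanish as $k\to\infty$. The limits of the first three vanish as $n_0\to\infty$. A linear budget thus gives any desired success probability below one, so EFG-$M$ is sample optimal and consistent in the sense of Li et al. (2024).

## 4. Properties of the EFG-$M$ Algorithm

### 4.1. The Exact Limit

Consider the slippage configuration. When the cutoff is at $u$, the $J(u)=\#\{j\le m:Y_j>u\}$ top alternatives that always stay above it hold their slots permanently. Only the other slots lower the cutoff. The greedy budget per alternative needed to reach level $x>0$ should therefore be
$$\Psi(x)=\int_x^\infty\frac{M}{M-J(u)}\,|dh(u)|.$$
Set $\Psi(x)=\infty$ for $x\le0$. If $M>m$ or $\Psi(Y_*)>n_g$, there is a unique $\xi>0$ with $\Psi(\xi)=n_g$.

To describe the spare slots, define the continuous functions $f_n$, $n\ge n_0$, by
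$$f_n(x)\,dx=\Pr\{\bar Z(n)\in dx,\ \bar Z(l)>\bar Z(n)\text{ for }n_0\le l<n\}.$$
A *visit at level* $x>0$ is generated as follows. Draw $n$ with probability $\pi_x(n)\propto f_n(x)$. Start from a sample of size $n$ with mean $U_0=x$. Add standard normal observations, giving means $U_1,U_2,\dots$, until $T=\min\{j\ge1:U_j\le x\}$. Then $\mathrm ET\le\sum_{j\ge0}e^{-jx^2/2}\le1+2/x^2$. Put
$$p(x)=\frac{\mathrm E\,\#\{0\le j<T:U_j>\delta\}}{\mathrm E\,T}.$$

**Theorem 2.** *Fix $m\le M$, $n_0$ and $n_g>0$, and let $r=\lfloor n_gk/M\rfloor$. Under the slippage configuration,*
$$\lim_{k\to\infty}\mathrm{PGS}_m=\mathrm E\Big[\mathbf 1\{\Psi(Y_*)<n_g\}\,\big(1-p(\xi)\big)^{M-m}\Big],\tag{4}$$
*where the last factor is $1$ if $M=m$. The limit is positive if and only if $n_g>h(\delta)$.*

For comparison, Theorem 1 of Li et al. (2024) requires $M=m$ and $n_g>m\,h(\delta)$. Equation (4) also separates the two effects of width. A larger $M$ decreases $\Psi$, but each spare slot may end with an inferior alternative in the lead.

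### 4.2. The Price of Width

Now let $m\to\infty$, and measure sample sizes in units of
$$b=2\delta^{-2}\log m .$$
For $n_0=ab$, three informal arguments suggest the answer.

**Argument 1.** The unluckiest top alternative starts near $\delta(1-1/\sqrt a)$. The cutoff cannot fall much below zero, so we need $a>1$.

**Argument 2.** Near that level, almost all top alternatives already hold slots. The $s=m^\gamma$ spare slots must clear about $km^{-(\sqrt a-1)^2}$ inferior alternatives in about $k/M$ rounds. This needs $(\sqrt a-1)^2>1-\gamma$.

**Argument 3.** A visit at a level near zero rises above $\delta$ with probability about $m^{-4a}$. Avoiding this in every spare slot needs $4a>\gamma$.

Accordingly, define
$$\kappa(\gamma)=\begin{cases}(1+\sqrt{1-\gamma})^2,&0\le\gamma\le1,\\ 1,&1\le\gamma\le4,\\ \gamma/4,&\gamma\ge4.\end{cases}$$

**Theorem 3.** *Let $m\to\infty$, $k/M\to\infty$, and $\log(s+1)/\log m\to\gamma\in[0,\infty)$.*

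*(a) If $c>\kappa(\gamma)$, some choice of $(n_0,r)$ with $B\le cbk$ gives $\mathrm{PGSR}_m\to1$, uniformly under Assumption 1.*

*(b) If $\gamma\le4$ and $c<\kappa(\gamma)$, every choice with $B\le cbk$ gives $\mathrm{PGS}_m\to0$ under slippage.*

*(c) If $\gamma>4$ and $c<\kappa(\gamma)$, the limit (4) tends to zero for every choice with $n_0+n_g\le cb$.*

Thus $M=2m$ needs one quarter of the budget of $M=m$. The consistency theorem of Li et al. (2024) uses $n_0=8\delta^{-2}\log(2m/\alpha)$ for error probability $\alpha$. Part (b) shows that the coefficient of $\log m$ there cannot be improved for EFG-$m$.

When $\log m\sim\log k$, equal allocation also needs $4bk$ (Jacobovic and Zuk 2017, Theorem 3.1). If moreover $m=o(k)$, the top-$m$ greedy phase therefore saves nothing to first order, while the top-$2m$ phase saves three quarters.

## 5. Ranking within the Selected Subset

To be screened, an alternative must be distinguished from a mean at distance $\delta$. To be ranked, it may have to be distinguished from means at distance $\delta/2$ on either side. This takes four times as many observations, as in the problem of Kiefer and Weiss (1957). The next theorem shows that one configuration can impose both costs, and that the total $b(k-m)+4bm$ always suffices.

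**Theorem 4.** *Let $m\to\infty$ with $m\le k/2$, and fix $\varepsilon\in(0,1)$.*

*(a) For any algorithm, the worst-case $\mathrm{PGS}_m$ tends to $0$ if $B\le(1-\varepsilon)bk$. The worst-case $\mathrm{PGSR}_m$ tends to $0$ if $B\le(1-\varepsilon)b(k+3m)$. Both hold even under Assumption 1.*

*(b) Some algorithm achieves $\mathrm{PGS}_m\to1$ with $B\le(1+\varepsilon)bk$, and some algorithm achieves $\mathrm{PGSR}_m\to1$ with $B\le(1+\varepsilon)b(k+3m)$. Both hold uniformly over all mean vectors.*

*(c) EFG-$M$ with $M=m+\lceil m/\log m\rceil$ and a suitable $(n_0,r)$ achieves $\mathrm{PGSR}_m\to1$ with $B\le(1+\varepsilon)b(k+3m)$, uniformly under Assumption 1.*

Ranking multiplies the minimax budget by $1+3m/k$. For example, ordering the top tenth of a large pool adds 30%. Part (a) also shows that the flat part of $\kappa$ is optimal among all algorithms.

## 6. Concluding Remarks

The width of the greedy phase has a first-order effect on the budget. The empirical recommendation $M=2m$ or $3m$ of Li et al. (2024) lies in the optimal range. Their free ranking effect extends to every shortlist that is a vanishing fraction of the pool, and no further.

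Several limits remain. The constants are asymptotic and specific to normal noise, and we have not tested them numerically. The results on EFG-$M$ assume a gap. For $\gamma>4$, necessity is proved only when $k\to\infty$ before $m\to\infty$. Under heavy tails, large rises during a visit are more likely, and we expect a narrower optimal range.

## References

- Bechhofer RE (1954) A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25.
- Hassidim A, Kupfer R, Singer Y (2020) An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
- Jacobovic R, Zuk O (2017) On the asymptotic efficiency of selection procedures for independent Gaussian populations. arXiv:1707.00314.
- Kalyanakrishnan S, Stone P (2010) Efficient selection of multiple bandit arms: Theory and practice. *ICML*.
- Kalyanakrishnan S, Tewari A, Auer P, Stone P (2012) PAC subset selection in stochastic multi-armed bandits. *ICML*.
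- Katariya S, Jain L, Sengupta N, Evans J, Nowak R (2018) Adaptive sampling for coarse ranking. arXiv:1802.07176.
- Kiefer J, Weiss L (1957) Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28.
- Li Z, Fan W, Hong LJ (2023) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.
- Li Z, Fan W, Hong LJ (2024) Efficient budget allocation for large-scale LLM-enabled virtual screening. arXiv:2408.09537.
- Malloy ML, Nowak RD (2014) Sequential testing for sparse recovery. arXiv:1212.1801.
- Mandelbaum A (1986) Discrete multi-armed bandits and multi-parameter processes. *Probab. Theory Related Fields* 71.
- Newey WK, McFadden D (1994) Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4.
- Weber R (1992) On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.
- Zhou R, Tian C (2022) Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245.

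# E-Companion

## EC.1. Proof of Theorem 1

By (1), the first term of (3) bounds $\Pr\{Y_*\le y\}$. Every round samples at least $s$ inferior alternatives, so Observation 1 gives $s\,\tau(y)\le\sum_{i>m}W_i(y)$. By Markov's inequality, the second term bounds $\Pr\{\tau(y)>t_0\}$. Exclude both events.

By Observation 2, every top alternative is active from $t_0$ on and ends with at least $n_1$ observations. Outside an event bounded by the fourth term, all their errors are below $\delta-v\le\delta/2$. Their ranking is then good and their sample means exceed $v$.

It remains to exclude an inferior $i$ with $V_i(r)\ge v$. If $V_i(t)>y$ throughout $[t_0,r]$, then $n_i(r)\ge n_1$, and the fifth term covers this case.

Otherwise let $t\ge t_0$ be the last time with $V_i(t)\le y$, and put $j=r-t\ge1$. Then $i\in A_t$, because its mean changes, and $i$ stays active by Observation 2. Its next $j$ observations sum to at least $\beta+jv$, where $\beta=n_0(v-y)$. Given the history at $t$, these observations are independent with nonpositive mean. A union bound over $t$ and $i\in A_t$ gives
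$$M\sum_{j\ge1}e^{-(\beta+jv)^2/(2j)}=Me^{-2\beta v}\sum_{j\ge1}e^{-(jv-\beta)^2/(2j)}.$$
In the last sum, terms with $j\le2n_0$ are at most $1$, and the others are at most $e^{-jv^2/8}$. This yields the third term. ∎

## EC.2. Proof of Theorem 2

Condition on the entire paths of the top alternatives. For fixed $x>0$, the law of large numbers and the geometric tail of $W_i(x)$ give, in probability,
$$\sum_{i>m}W_i(x)=kh(x)+o(k),\qquad\max_{i>m}W_i(x)=O(\log k).$$

**Step 1: The motion of the cutoff.** Consider levels $x>0$ with $J(x)<M$. Observation 1 shows that $\tau(x)<\infty$. At that time, $n_i\le N_i(x)$ for all $i$, with equality outside the active set. Hence the inferior alternatives have received $kh(x)+o(k)$ greedy observations.

Let $x'<x$ be two such levels, allowing $x=\infty$. Between $\tau(x)$ and $\tau(x')$, the top alternatives with $Y_j>x$ are always sampled. Those with $Y_j\le x'$ are sampled $O(1)$ times in total. Therefore
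$$\frac{h(x')-h(x)}{M-J(x)}-o(1)\le\frac{\tau(x')-\tau(x)}k\le\frac{h(x')-h(x)}{M-J(x')}+o(1).$$
Summing over a partition and refining it gives $M\tau(x)/k\to\Psi(x)$. Whenever $\xi$ is defined, it follows that $w_t\to\xi$ for $t=r-o(k)$.

**Step 2: Failure when $\Psi(Y_*)>n_g$.** Let $Y_j=Y_*$. Since $\xi>Y_j$, the value $\xi$ also solves $\Psi=n_g$ with $j$ omitted from $J$. For each fixed $j$, that solution is independent of the path of $j$, so almost surely it differs from every $\bar X_j(n)$. This argument also shows that $\Pr\{\Psi(Y_*)=n_g\}=0$.

For small $\epsilon$, we thus have $N_j(\xi+\epsilon)=N_j(\xi-\epsilon)<\infty$. Since $r-\tau(\xi+\epsilon)\to\infty$, Observation 2 shows that $j$ reaches this sample size w.h.p. Since $r<\tau(\xi-\epsilon)$ w.h.p., Observation 1 gives $j\notin A_r$.

**Step 3: Success when $\Psi(Y_*)<n_g$ and $M=m$.** Choose $x>Y_*$ with $\Psi(x)+M(h(Y_*)-h(x))<n_g$. If an inferior $i$ is active, some top alternative is not, so $R_i(t)>w_t\ge Y_*$. Hence at most $k(h(Y_*)-h(x))+o(k)$ rounds after $\tau(x)$ sample an inferior alternative.

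The number of times $t<r$ at which $A_t$ is the top set is therefore of order $k$. By the last such time, every $Y_j$ has been attained. Lemma 1 gives $w_r\le w_t<Y_*$, so $A_r$ is the top set.

**Step 4: The spare slots form a queue.** From now on, suppose that $\Psi(Y_*)<n_g$ and $M>m$, so that $\xi<Y_*<\delta$. W.h.p. all top alternatives are active during a final stretch of order $k$ rounds, and $V_j(r)\to\delta$. We need the joint law of the $s$ inferior means in $A_r$.

Put $t_1=r-\lceil\log^2k\rceil$ and $I=[w_{t_1}-k^{-1/2},w_{t_1}]$. The following hold w.h.p.

- We have $I\subset(\xi/2,2\xi)$, $w_r>\xi/2$, and $N_i(\xi/2)=O(\log k)$ for every inferior $i$.
- We have $w_r\in I$. Indeed, by Chernoff's bound, every subinterval of $[\xi/2,2\xi]$ of length $k^{-1/2}$ contains at least $k^{1/3}$ initial means. By Lemma 1, those in $I$ are unchanged at $t_1$. Only $O(\log^2k)$ of them change afterwards.
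- No inferior mean computed after $t_1$ lands in $I$. There are $O(\log^2k)$ such means, each with conditional density $O(\log k)$.

After $t_1$, a sampled inferior alternative therefore stays active if its new mean is above $I$. Otherwise it leaves permanently, and its slot passes to the waiting alternative with the highest mean.

The inferior alternatives active at $t_1$ leave within $O(\log k)$ rounds. A later entrant survives $j$ observations only if they average more than $\xi/2$, which has probability at most $e^{-j\xi^2/8}$. Fix $K$ and put $t_2=r-2K$. At most $s$ alternatives enter per round. So all inferior alternatives active at $t_2$ have left by $r-K$, except with probability
$$s\sum_{j\ge K}e^{-j\xi^2/8}+o(1).\tag{EC.1}$$

**Step 5: The sample sizes in the queue.** Let $\mathcal H$ record $A_0,\dots,A_{t_2}$ and all sample means seen by $t_2$, except the current means of the waiting inferior alternatives. Let $\ell=\min_{i\in A_{t_2}}R_i(t_2)$. It is $\mathcal H$-measurable and lies in $I$ w.h.p.

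By Lemma 1, $\min_{i\in A_t}R_i(t)$ is the $M$th largest running minimum, so it is nonincreasing in $t$. Thus every mean held by an active alternative up to $t_2$ is at least $\ell$. The unrecorded means are below $\ell$, and replacing them by any values below $\ell$ leaves the record unchanged. Given $\mathcal H$, they are therefore independent normals conditioned to lie below $\ell$. For sample size $n>n_0$ and previous mean $z$, the underlying normal is $N((n-1)z/n,\,n^{-2})$. For $n=n_0$, it is $N(0,1/n_0)$.

Reveal these means in decreasing order. Given that the next one equals $x$, it belongs to a remaining alternative $i$ with probability proportional to $g_i(x)$. Here $g_i(x)$ is the ratio of the density to the distribution function of its underlying normal at $x$.

Every remaining alternative has sample size $N_i(x)$. We may thus define $g_i(x)$ for all inferior $i$ and all $x>0$ by using $n=N_i(x)$. These are i.i.d. random functions. Conditioning on the path before $n$ gives
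$$\mathrm E\big[g_i(x)\mathbf 1\{N_i(x)=n\}\big]=f_n(x).$$
Both $g_i$ and $g_i\mathbf 1\{N_i=n\}$ are almost surely continuous at each fixed $x$. For $n>n_0$, we have $g_i(x)=n\phi(\omega)/\Phi(\omega)$, where $\omega=nx-(n-1)z$ is at least the $n$th observation $X_{i,n}$. Since $\phi(\omega)/\Phi(\omega)\le1+\max(-\omega,0)$, both functions are bounded on $[\xi/2,2\xi]$ by the integrable variable
$$\sum_{n\le N_i(\xi/2)}n\,(1+|X_{i,n}|).$$

For i.i.d. functions on a compact interval with these two properties, the expectation is continuous and the average converges to it uniformly in probability (Newey and McFadden 1994, Lemma 2.4). The boundedly many active or already revealed alternatives contribute $o(k)$ to the sums, because the maximum of $k$ i.i.d. integrable variables is $o(k)$. The first $2sK$ revealed means lie in $I$ w.h.p., so they tend to $\xi$. Hence, given $\mathcal H$, the corresponding sample sizes are asymptotically i.i.d. with law $\pi_\xi$.

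**Step 6: Renewal.** Future observations are independent of everything revealed, and by Step 4 we may use $\ell$ as the level for leaving. The stays that begin after $t_2$ thus converge jointly to i.i.d. visits at level $\xi$. In the limit, they are independent of the times at which the $s$ slots first become free. Assigning i.i.d. visits to slots as they become free gives each slot its own independent sequence.

The visit length has finite mean, and $\Pr\{T=1\}>0$. Consider a slot whose first new visit begins by $r-K$. By the renewal theorem, it holds a mean above $\delta$ at time $r$ with probability tending to $p(\xi)$ as $K\to\infty$. The means in a visit have no atom at $\delta$. Letting $k\to\infty$ and then $K\to\infty$, and using (EC.1), we obtain the success probability $(1-p(\xi))^s$. Dominated convergence gives (4).

**Step 7: Positivity.** Since $Y_*<\delta$, we always have $\Psi(Y_*)>h(\delta)$. Conversely, $\Psi(Y_*)\le h(\delta)+M(h(Y_*)-h(\delta))$ when $Y_*>0$. Also $\Pr\{Y_*>\delta-\epsilon\}>0$ for every $\epsilon>0$, because a random walk with positive drift can stay positive. Finally, $p(\xi)<1$ when $\xi<\delta$, since $U_0=\xi$. ∎

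## EC.3. Proof of Theorem 3

**Part (a), $s\ge1$.** Choose $\kappa(\gamma)<a<c$. Set $n_0=\lceil ab\rceil$, $r=\lfloor(cb-n_0)k/M\rfloor$ and $t_0=\lceil r/2\rceil$. With $y=u\delta$ and $v=z\delta$, the first three terms of (3) are at most
$$m^{1-a(1-u)^2},\qquad m^{(1-\gamma)^+-au^2+o(1)},\qquad m^{\max(1,\gamma)-4az(z-u)+o(1)}.$$
If $\gamma<1$, take $u=\sqrt{1-\gamma}/(1+\sqrt{1-\gamma})\le1/2$. If $\gamma\ge1$, take $u>0$ small. For $z$ close to $1$, all three exponents are negative.

The last two terms vanish too. Indeed, $n_1$ has order $(k/M)\log m$, which dominates $\log k=\log(k/M)+O(\log m)$.

**Part (a), $s=0$.** Use the same $n_0$ and $r$, so that $a>4$ and $r/n_0\to\infty$. By (1), w.h.p. every top alternative has error below $\delta/2$ at all times. The ranking of the top set is then good, and $Y_*>\delta/2$.

As in Step 3 above, at most $\sum_{i>m}W_i(\delta/2)$ rounds sample an inferior alternative. This sum has mean $O(km^{-a/4})=o(r)$. So w.h.p. there is a time $t\le r$ at which $A_t$ is the top set and each member has at least $r/2$ observations. If $Y_*$ is attained at a sample size below $r/2$, then $w_r\le w_t<Y_*$ and the screening succeeds.

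To verify this last condition, fix $\epsilon>0$. Let $x$ be the largest number such that $z_j=\sqrt{n_0}(\mu_j-x)$ satisfies
$$z_m\ge\epsilon\quad\text{and}\quad\sum_{j\le m}\bar\Phi(z_j)\le1/\epsilon .$$
One of these constraints is tight. If the second is, then $\Pr\{Y_*>x\}\le e^{-1/\epsilon}$. If the first is, the sample sizes $n_0,2n_0,\dots$ of alternative $m$ give $\Pr\{Y_*>x\}\le\Pr\{\min_{l\ge1}\bar Z(l)>-\epsilon\}$. Both bounds vanish as $\epsilon\to0$.

By (1), the probability that some top mean is at most $x$ at a sample size of $r/2$ or more is at most
$$\sum_{j\le m}e^{-rz_j^2/(4n_0)}\le\frac1\epsilon\sup_{z\ge\epsilon}\frac{e^{-rz^2/(4n_0)}}{\bar\Phi(z)}\longrightarrow0 .$$
This proves the condition.

**Part (b).** Pass to a subsequence with $n_0/b\to a\le c$.

Suppose $a<1$. Take $a<a'<1$ and $\zeta=\delta(\sqrt{a'b/n_0}-1)$. The minimum of $m$ standard normals is below $-\sqrt{2a'\log m}$ w.h.p., so some top alternative starts below $-\zeta$. Since $\zeta\sqrt{n_0}\to\infty$, (1) shows that w.h.p. all but $o(k)$ inferior alternatives stay above $-\zeta$ forever. That top alternative is never active. This settles $1\le\gamma\le4$.

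It remains to treat $\gamma<1$ and $a\ge1$. Then $\theta=\sqrt a-1$ satisfies $0\le\theta<\sqrt{1-\gamma}$. For small $\epsilon>0$, set $x_l=(\theta+l\epsilon)\sqrt{2\log m/n_0}$ for $l=1,2$. Then $\delta-x_l=(1-l\epsilon+o(1))\sqrt{2\log m/n_0}$. Normal tail estimates, (1) and Markov's inequality show that w.h.p.:

- some top alternative starts below $x_1$;
- at most $m^{4\epsilon}$ top alternatives have $Y_j\le x_2$;
- $km^{-(\theta+\epsilon)^2+o(1)}$ inferior alternatives start in $(x_1,x_2]$.

By Lemma 1, success requires $w_r<x_1$. Each of those inferior alternatives must then be active at some time $t\le r$, and $w_t<x_2$ at that time. By Observation 2, such an active set has at most $s+m^{4\epsilon}$ inferior members. Hence
$$km^{-(\theta+\epsilon)^2+o(1)}\le(r+1)(s+m^{4\epsilon})\le km^{-1+\max(\gamma,4\epsilon)+o(1)}.$$
This is false for small $\epsilon$ and large $m$.

**Part (c).** We have $h(\xi)\le\Psi(\xi)=n_g$. If $\xi\le1/\sqrt{n_0}$, then (2) gives $\xi n_g\ge\mathrm E(\bar Z(1)-1)^+>1/13$. Otherwise $\xi>1/n_0$. In both cases, $\xi\ge1/(13cb)$.

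Now fix $0<x<\delta$. The function $f_n$ is at most the $N(0,1/n)$ density, with equality for $n=n_0$. Therefore
$$1/\pi_x(n_0)\le\sum_{j\ge0}(1+j)e^{-jx^2/2}\le(1+2/x^2)^2 .$$

Consider a visit that starts with sample size $n_0$, and let $S_j$ be the sum of its first $j$ new observations. If $S_{n_0}>2n_0\delta$, then $U_{n_0}>\delta$. In that case, some cyclic shift of these $n_0$ observations has $S_j>jx$ for all $1\le j\le n_0$: start just after the last minimum of $S_j-jx$. This is the classical cycle lemma. By exchangeability, the visit has $T>n_0$ and $U_{n_0}>\delta$ with probability at least $\bar\Phi(2\delta\sqrt{n_0})/n_0$.

On $\{\Psi(Y_*)<n_g\}$ we have $\xi<\delta$, and so
$$p(\xi)\ge\frac{\bar\Phi(2\delta\sqrt{n_0})}{n_0(1+2/\xi^2)^3}\ge m^{-4c-o(1)}.$$
Thus (4) is at most $\exp(-m^{\gamma-4c-o(1)})$, which tends to zero. ∎

## EC.4. Proof of Theorem 4

**Part (a).** We draw the means at random and bound the average success probability. Under an independent prior, the means remain independent given the data, for any allocation rule. Fix a small $\eta>0$.

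Call $i$ *regular* if $n|\bar X_i(n)-\mu_i|\le b^{3/4}$ for all $n\le4b$. This event depends only on the noise, and its probability tends to one by Kolmogorov's inequality. In each group below, all but a vanishing fraction of the alternatives are therefore regular w.h.p. For a regular alternative with $n\le4b$ observations and $|\Delta|\le\delta$, the log-likelihood ratio of $\mu_i+\Delta$ to $\mu_i$ is
$$-n\Delta^2/2+o(\log m).\tag{EC.2}$$

*Screening group.* Take $K$ alternatives, of which a uniformly random $m'$ have mean $\delta$ and the others have mean $0$. Assume $\eta m\le m'\le\min(m,K/2)$.

Compare this with the independent prior that assigns mean $\delta$ with probability $q=m'/K$. Call an alternative *ambiguous* if both its posterior probabilities under that prior are at least $qm^{-1+\eta/2}$. By (EC.2), a regular alternative with at most $(1-\eta)b$ observations is ambiguous when $m$ is large.

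Under the independent prior, consider the event that at least $\eta K/2$ alternatives are ambiguous and the output identifies exactly the members with mean $\delta$. Its probability is at most
$$(1-qm^{-1+\eta/2})^{\eta K/2}\le\exp(-\eta^2m^{\eta/2}/2).$$
The number of members with mean $\delta$ has mode $m'$ and variance at most $m'$. It therefore equals $m'$ with probability at least a constant times $m^{-1/2}$. After conditioning on this value, the event still has vanishing probability. So, up to probability $o(1)$, success requires spending at least $(1-\eta)^2bK$ on this group. Taking $K=k$ and $m'=m$ proves the first claim.

*Ranking group.* Now take $m'=\lceil\eta m\rceil$ and $K=k-m+m'$. Give the other $K'=m-m'$ alternatives independent means $3\delta/2$, $2\delta$, $5\delta/2$ with probabilities $\eta$, $1-2\eta$, $\eta$. Assumption 1 holds, and all $K'$ must be listed.

Call a member of this group ambiguous if both outer means have posterior probability at least $m^{-1+\eta/2}$. By (EC.2), this includes every regular member with mean $2\delta$ and at most $4(1-\eta)b$ observations.

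Suppose that at least $\eta K'/2$ members are ambiguous, and split them into an earlier and a later half of the list. Except with posterior probability $2\exp(-\lfloor\eta K'/4\rfloor m^{-1+\eta/2})=o(1)$, the earlier half contains a mean $3\delta/2$ and the later half contains a mean $5\delta/2$. The ranking then fails. So, up to probability $o(1)$, success requires spending at least $4(1-\eta)(1-4\eta)bK'$ on this group.

Add the two costs, note that $K+4K'=k+3m-3m'$, and take $\eta$ small.

**Part (b).** By passing to subsequences, it suffices here and in part (c) to treat $m/k\to0$ and $m/k\to\rho>0$. Choose $1<a<1+\varepsilon$ and $0<\eta<\delta/3$ with $a(\delta-3\eta)^2>\delta^2$. Let $n_0=\lceil ab\rceil$ and $d=\lceil k/\log m\rceil$.

In the spirit of Hassidim et al. (2020), take $n_0$ observations of each alternative and keep only the $m+d$ leaders. W.h.p. fewer than $d$ absolute errors exceed $\eta$, by Markov's inequality. Also w.h.p. every top alternative has absolute error below $\delta-3\eta$.

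Call $i$ *safe* if $\mu_i\ge\mu_m-\delta+2\eta$. At least $m$ kept alternatives are safe. This is clear if the whole top set is kept. Otherwise every kept sample mean exceeds $\mu_m-\delta+3\eta$, so fewer than $d$ kept alternatives are unsafe.

*Case $m/k\to0$.* We use the halving algorithm (Kalyanakrishnan and Stone 2010; see Zhou and Tian 2022, Section 5, for sub-Gaussian noise). From $K$ alternatives, it takes a deterministic $O(K\eta^{-2}\log(m/\alpha))$ observations. With probability at least $1-\alpha$, it returns $m$ alternatives whose means are at least the $m$th largest minus $\eta$.

Run it on the kept set with $\alpha=1/m$. The resulting screening is good w.h.p. Rank the output using $4n_0$ fresh observations each, which makes all errors smaller than $\delta/2$ w.h.p. Both steps cost $o(bk)$.

*Case $m/k\to\rho>0$.* Now a union bound over all $k$ alternatives applies. W.h.p. all errors are below $\delta-3\eta$ at sample size $n_0$, and below $\delta/2$ at sample size $4n_0$.

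Accept the $m-d$ leaders. Their sample means are at least $\mu_m-\eta$, so they are safe. At least $d$ of the other $2d$ kept alternatives are safe. Estimate these $2d$ means to within $\eta/2$, using $O(d\log m)=o(bk)$ separate observations, and accept the best $d$. The screening is good w.h.p. and costs $(a+o(1))bk$.

To rank, extend the original sample of each accepted alternative to size $4n_0$. This costs a further $3n_0m$.

**Part (c).** If $m/k\to0$, apply Theorem 3(a) with $\gamma=1$.

If $m/k\to\rho>0$, apply Theorem 1 with $n_0=\lceil ab\rceil$, $r=3n_0+1$, $t_0=1$, $v=\delta/2$ and $y=u\delta$. Up to factors $m^{o(1)}$, the five terms are at most
$$m^{1-a(1-u)^2},\quad m^{-au^2},\quad m^{1-a(1-2u)},\quad m^{1-a},\quad m^{1-a}.$$
All vanish for small $u>0$. The budget is $n_0k+M(3n_0+1)=(a+o(1))\,b(k+3m)$. ∎
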